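\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\est}{\widehat{\vartheta}_n}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short consistency proof for minimum $L^q$-distance estimators
in non-normalized models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the consistency theorem of Betsch, Ebner and
Klar for minimum $L^q$-distance estimators on the positive half axis. A second
difference turns the function $\min\{x,t\}$ in their criterion into a tent
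function, and a single inequality then excludes every wrong cluster point of
the estimators. The criterion has to converge at the true parameter only, and
neither a uniform law of large numbers nor a characterization theorem is
needed. The same proof shows that the integrable H\"older bound in the theorem
can be replaced by joint continuity of the score function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many parametric models specify their density functions only up to a constant
which is hard to compute. One way around this obstacle is to estimate the
parameter through the score function $p'/p$, in which the constant cancels
[see \cite{H05}]. For models on the positive half axis, \cite{BEK} proposed to
minimize a weighted $L^q$-norm derived from a Stein-type characterization of
\cite{BE}. Their main result, Theorem 4.2 (we use the numbering of the arXiv
version), says that the estimators converge in probability to the true
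parameter if they are tight, and almost surely if the parameter space is
compact. Their proof shows by bracketing that a class of functions, indexed by
the parameter and the integration variable, is a Glivenko-Cantelli class. Hence
the criterion converges uniformly on compact sets. The characterization theorem
identifies the only zero of the limit, this zero is shown to be well separated,
and two separate arguments yield the two modes of convergence.

We know of no later proof of this theorem, but standard tools can shorten parts
of the original one. For models on the real line, Section 10 of \cite{BEK}
indicates a route to uniform convergence in probability through the law of
large numbers in Banach spaces and the Arzel\`a-Ascoli theorem. One could also
pass from pointwise to uniform convergence as in \cite{N91} and \cite{A92}, or
use the one-sided covering argument of \cite{W49} [for related kernel-based
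estimators, see \cite{BBDGM} and \cite{O22}]. Each of these routes has to find
the limit of the criterion at the wrong parameter values, prove that this limit
is positive, and make the resulting lower bound uniform. We replace these three
steps by one inequality along a fixed sample path. If the estimators had a
wrong cluster point, its score function would lie strictly above or strictly
below the true one on some interval. A second difference in the integration
variable discards all observations outside that interval, and the remaining
terms have a common sign, so they cannot average to zero. Apart from basic
integration theory, we use only the strong law of large numbers for real random
variables.

The ingredients are familiar from other contexts. The identity
\eqref{eq:centered} below is the easy half of the characterization of
\cite{BE}. That the difference of two Stein operators is multiplication by the
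difference of the scores is used by \cite{LS13} and \cite{LLJ16}. Our tent
function is the linear B-spline, and isolating a part of a distribution by such
a second difference is the butterfly spread of \cite{BL78}. Arguing through
cluster points is classical [cf.\ Section 4.1 of \cite{O22}]. The contribution
of this note is to combine these ideas at the level of the sample.

In Section \ref{sec:est} we recall the estimators, and in Section
\ref{sec:meas} we note why measurable versions exist. Section \ref{sec:cons}
contains the theorem, its proof, and two extensions, which we apply to examples
in Sections \ref{sec:affine} and \ref{sec:gompertz}. We close with comments in
Section \ref{sec:notes}.

\section{The estimators}
\label{sec:est}

Let $\emptyset \neq \Theta \subset \R^d$. For $\vt \in \Theta$, let $p_\vt$ be
a positive, continuously differentiable probability density function on
$(0,\infty)$, with score function $s_\vt = p_\vt'/p_\vt$. Let
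$X, X_1, X_2, \dots$ be independent positive random variables on
$(\Omega,\mathcal{F},\PP)$ with density $p = p_{\vt_0}$, where
$\vt_0 \in \Theta$. We assume that
\begin{align} \label{eq:int}
\E\big[ |s_{\vt_0}(X)| \, X \big] = \int_0^\infty x \, |p'(x)| \dd x < \infty,
\end{align}
and that $p_\vt \neq p$ for $\vt \neq \vt_0$. The first condition is among the
standing assumptions of \cite{BEK}. The second is the identifiability of
$\vt_0$. It is implicit in their setting, where $\vt_0$ is the unique zero of
the limiting criterion, and the theorem would be false without it.

Write $\PP_n f = \frac1n \sum_{j=1}^n f(X_j)$ and $m_t(x) = \min\{x,t\}$. Fix
$1 \leq q < \infty$ and a positive, integrable weight function $w$ on
$(0,\infty)$, and let $L^q = L^q\big((0,\infty), w(t)\dd t\big)$. Define
\begin{align*}
\eta_n(t,\vt) = - \PP_n [ s_\vt \, m_t ] - \PP_n \one_{(0,t]},
\qquad
\psi_n(\vt) = \lVert \eta_n(\cdot\,,\vt) \rVert_{L^q}.
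\end{align*}
The criterion $\psi_n$ is finite because $\eta_n(\cdot\,,\vt)$ is bounded.
Given positive random variables $\varepsilon_n$ which tend to $0$ almost surely
(a.s.), a minimum $L^q$-distance estimator is any measurable map
$\est : \Omega \to \Theta$ with
\begin{align} \label{eq:est}
\psi_n(\est) \leq \inf_{\vt \in \Theta} \psi_n(\vt) + \varepsilon_n.
\end{align}

\section{Existence and measurability}
\label{sec:meas}

The results below hold for every measurable solution of \eqref{eq:est}. For
completeness, we recall a standard way to construct one. We keep the labels of
\cite{BEK} for the regularity conditions, the first of which reads as follows.
\begin{itemize}
\item[\bf(R1)] For each $x > 0$, the score $s_\vt(x)$ is continuous in $\vt$.
\end{itemize}
By Fubini's theorem, each $\psi_n(\vt)$ is a random variable. Under (R1), the
function $\psi_n$ is continuous, since
\begin{align*}
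|\psi_n(\vt) - \psi_n(\tau)|
\leq \lVert 1 \rVert_{L^q} \, \frac1n \sum_{j=1}^n
|s_\vt(X_j) - s_\tau(X_j)| \, X_j .
\end{align*}
So the infimum in \eqref{eq:est} may be taken over a fixed dense sequence in
$\Theta$, and it is measurable. As $\varepsilon_n > 0$, some member of the
sequence satisfies \eqref{eq:est}, and the first such member is a measurable
estimator. Condition (R2) of \cite{BEK}, which asks $\Theta$ to be a Borel set,
is not needed here or later.

\section{Consistency}
\label{sec:cons}

The remaining hypothesis of \cite{BEK} is a H\"older condition in the
parameter. It implies (R1), since a convergent sequence together with its limit
is a compact set.
\begin{itemize}
\item[\bf(R3)] Every non-empty compact $K \subset \Theta$ admits an exponent
$\alpha > 0$ and a measurable $H : (0,\infty) \to [0,\infty)$ with
$\E[H(X) X] < \infty$ and
\begin{align*}
|s_\vt(x) - s_\tau(x)| \leq H(x) \, |\vt - \tau|^\alpha,
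\qquad \vt, \tau \in K, \ x > 0.
\end{align*}
\end{itemize}
We need the limit of the criterion at one point only.

\begin{lemma} \label{lem:true}
In the setting of Section \ref{sec:est}, $\psi_n(\vt_0) \to 0$ a.s.
\end{lemma}

The proof is an integration by parts followed by the strong law and dominated
convergence, and it is given in full in Appendix \ref{app}. Recall that
$(\est)$ is tight in $\Theta$ if $\sup_n \PP(\est \notin K)$ can be made
arbitrarily small by the choice of a compact set $K \subset \Theta$.

\begin{theorem}[Consistency; \citealp{BEK}] \label{thm}
In the setting of Section \ref{sec:est}, let (R3) hold, and let $\est$ be
measurable solutions of \eqref{eq:est}.
\begin{itemize}
\item[(i)] Tightness of $(\est)$ in $\Theta$ implies $\est \to \vt_0$ in
probability.
\item[(ii)] Compactness of $\Theta$ implies $\est \to \vt_0$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
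Let $K \subset \Theta$ be non-empty and compact, with $H$ and $\alpha$ from
(R3). Almost surely,
\begin{align} \label{eq:path}
\psi_n(\vt_0) \to 0, \qquad
M := \sup_n \frac1n \sum_{j=1}^n H(X_j) X_j < \infty, \qquad
\liminf_{n \to \infty} \PP_n \one_J > 0
\end{align}
for all non-empty open intervals $J \subset (0,\infty)$. This follows from
Lemma \ref{lem:true} and the strong law, since $p > 0$ and it suffices to
consider intervals with rational endpoints. Fix a sample path which satisfies
\eqref{eq:path}. We claim that, along any subsequence and for any points
$\vt_n \in K$,
\begin{align} \label{eq:claim}
\psi_n(\vt_n) \to 0 \quad \text{implies} \quad \vt_n \to \vt_0 .
\end{align}

Suppose not. By compactness, we may pass to a subsequence along which
$\psi_n(\vt_n) \to 0$ and $\vt_n \to \vt \in K \setminus \{\vt_0\}$. Distinct
densities are not proportional, so the continuous function
$s_\vt - s_{\vt_0} = (\log (p_\vt/p))'$ does not vanish identically. On some
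open interval $I$, it therefore has constant sign and absolute value at least
$c > 0$.

The functions
\begin{align*}
D_n(t) = \eta_n(t,\vt_0) - \eta_n(t,\vt_n)
= \PP_n \big[ (s_{\vt_n} - s_{\vt_0}) \, m_t \big]
\end{align*}
satisfy $\lVert D_n \rVert_{L^q} \leq \psi_n(\vt_0) + \psi_n(\vt_n) \to 0$. As
$w > 0$, a further subsequence tends to $0$ pointwise outside a Lebesgue null
set $N$. Choose a small $h > 0$ and then $t$ such that $t-h$, $t$, $t+h$ all
lie in $I \setminus N$, which is possible since translates of $N$ are null
sets. The tent function
\begin{align*}
\Lambda(x) = 2 m_t(x) - m_{t-h}(x) - m_{t+h}(x) = \max\{ h - |x-t|, \, 0 \}
\end{align*}
vanishes outside $I$ and satisfies $0 \leq \Lambda(x) \leq x$. Consequently,
\begin{align} \label{eq:key}
c \, \PP_n \Lambda
\leq \big| \PP_n [ (s_\vt - s_{\vt_0}) \Lambda ] \big|
\leq \big| 2 D_n(t) - D_n(t-h) - D_n(t+h) \big|
+ \PP_n \big[ |s_\vt - s_{\vt_n}| \, \Lambda \big].
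\end{align}
By (R3), the last term is at most $M |\vt - \vt_n|^\alpha$, so the right-hand
side tends to $0$ along the subsequence. But
$\Lambda \geq \frac h2 \one_J$ for $J = (t - \frac h2, t + \frac h2)$, so this
contradicts \eqref{eq:path}. The claim \eqref{eq:claim} follows.

By \eqref{eq:est}, we have $\psi_n(\est) \leq \psi_n(\vt_0) + \varepsilon_n
\to 0$ a.s. Applying \eqref{eq:claim} along the indices with $\est \in K$, if
there are infinitely many, we obtain
\begin{align*}
|\est - \vt_0| \, \one\{ \est \in K \} \to 0 \quad \text{a.s.}
\end{align*}
For $K = \Theta$, this is (ii). In general it gives
$\limsup_n \PP(|\est - \vt_0| > \delta) \leq \sup_n \PP(\est \notin K)$ for
every $\delta > 0$, and (i) follows.
\end{proof}

\begin{remark}[Consistency without an integrable bound] \label{rem:joint}
Condition (R3) served only to control the last term in \eqref{eq:key}, and that
term involves only the observations in $[t-h,t+h]$. Thus \eqref{eq:claim} and
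Theorem \ref{thm} remain true if (R3) is replaced by the following condition.
\begin{itemize}
\item[\bf(R3$'$)] The map $(\vt,x) \mapsto s_\vt(x)$ is continuous on
$\Theta \times (0,\infty)$.
\end{itemize}
Indeed, omit $M$ from \eqref{eq:path} and bound the last term in \eqref{eq:key}
by $h \sup_{|x-t| \leq h} |s_\vt(x) - s_{\vt_n}(x)|$. This tends to $0$ by
uniform continuity on $K \times [t-h,t+h]$.
\end{remark}

\begin{remark}[Convex criteria] \label{rem:convex}
Assume (R3) or (R3$'$). If $\Theta$ is convex, $\vt_0$ is an interior point,
and each $\psi_n$ is a.s.\ convex, then $\est \to \vt_0$ a.s. This sharpens
Remark 4.3 of \cite{BEK}, which requires strict convexity and leads to
convergence in probability. The proof, given in Appendix \ref{app}, combines
\eqref{eq:claim} with the usual reduction to a sphere [cf.\ Theorem 2.7 of
\cite{NM94}].
\end{remark}

\section{Example: Models with affine score functions}
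\label{sec:affine}

If $s_\vt(x)$ is affine in $\vt$, then $\psi_n$ is the norm of an affine map
and hence convex. Three of the models studied by \cite{BEK} are of this type:
\begin{itemize}
\item the exponential distribution, with $s_\vt(x) = -\vt$ and $\vt > 0$;
\item the Rayleigh distribution with scale $\sigma$, with
$s_\vt(x) = 1/x - \vt x$ and $\vt = \sigma^{-2} > 0$;
\item the exponential-polynomial model, with
$s_\vt(x) = \sum_{k=1}^d k \vt_k x^{k-1}$ and
$\vt \in \R^{d-1} \times (-\infty,0)$.
\end{itemize}
In each case the parameter space is open and convex, and identifiability and
(R3$'$) can be read off from the score. Condition \eqref{eq:int} holds since
$x s_{\vt_0}(x)$ is a polynomial and $X$ has moments of all orders. By Remark
\ref{rem:convex}, the estimators are strongly consistent on the whole parameter
space, for every $q$ and $w$. In the Rayleigh case the same follows for
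$\sigma$, as the change of parameter is a homeomorphism and preserves
\eqref{eq:est}.

\section{Example: A Gompertz model}
\label{sec:gompertz}

The argument also applies when the criterion has no finite limit. For
$\vt \in \Theta = [0,2]$, consider the density with hazard rate $e^{\vt x}$,
\begin{align*}
p_\vt(x) = \exp\Big( \vt x - \int_0^x e^{\vt u} \dd u \Big),
\qquad s_\vt(x) = \vt - e^{\vt x}.
\end{align*}
Let $\vt_0 = 0$, so that $X$ is standard exponential. Condition \eqref{eq:int},
identifiability and (R3$'$) hold, and Remark \ref{rem:joint} gives
$\est \to 0$ a.s. On the other hand, for $\vt \geq 1$ and $t > 0$ the random
variable $-s_\vt(X) \, m_t(X)$ is bounded below and has infinite mean. So
$\eta_n(t,\vt) \to \infty$ a.s., and Fubini's theorem and Fatou's lemma yield
$\psi_n(\vt) \to \infty$ a.s. The estimators are thus consistent although the
uniform convergence on which the original proof rests fails.

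\section{Notes and comments}
\label{sec:notes}

Several assumptions of \cite{BEK} were not used. These are the completeness of
the probability space, the integrability conditions corresponding to
\eqref{eq:int} for $\vt \neq \vt_0$, and the two conditions on the distribution
functions $P_\vt$ which come with the characterization theorem, namely the
bound on $p_\vt' \min\{P_\vt, 1-P_\vt\}/p_\vt^2$ and the relation
$P_\vt(x)/p_\vt(x) \to 0$ as $x \searrow 0$.

Our argument does not recover their Lemma 4.1 on the uniform convergence of
$\psi_n$, which the theorem turns out not to need. A statement of that kind
remains the natural tool for misspecified models, where the minimum of $\psi_n$
need not tend to $0$. Such models lie outside the scope of Theorem \ref{thm}.

\appendix

\section{Additional material for Section \ref{sec:cons}}
\label{app}

\begin{proof}[Proof of Lemma \ref{lem:true}]
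By \eqref{eq:int}, $p'$ is integrable on $(u,\infty)$ for each $u > 0$. So $p$
has a limit at infinity, which is $0$ because $p$ is integrable. Writing
$m_t(x) = \int_0^t \one\{u < x\} \dd u$, we get from \eqref{eq:int} and
Fubini's theorem that
\begin{align} \label{eq:centered}
- \E \big[ s_{\vt_0}(X) \, m_t(X) \big]
= - \int_0^t \int_u^\infty p'(x) \dd x \dd u
= \int_0^t p(u) \dd u = \PP(X \leq t).
\end{align}
By the strong law, $\eta_n(t,\vt_0) \to 0$ a.s.\ for each $t$. Since
$\eta_n(t,\vt_0)$ is jointly measurable in $(\omega,t)$, Fubini's theorem shows
that, almost surely, this convergence holds for almost every $t$. Moreover,
\begin{align*}
\sup_{n, \, t} |\eta_n(t,\vt_0)|
\leq 1 + \sup_n \frac1n \sum_{j=1}^n |s_{\vt_0}(X_j)| \, X_j < \infty
\quad \text{a.s.},
\end{align*}
again by \eqref{eq:int} and the strong law. As $w$ is integrable, dominated
convergence gives the claim.
\end{proof}

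\begin{proof}[Proof of Remark \ref{rem:convex}]
Let $r > 0$ be rational and so small that the sphere
$K = \{ \vt \in \R^d : |\vt - \vt_0| = r \}$ lies in $\Theta$. Take a sample
path on which \eqref{eq:claim} holds for this $K$, and on which
$\psi_n(\vt_0) + \varepsilon_n \to 0$. Whenever $|\est - \vt_0| \geq r$, the
segment from $\vt_0$ to $\est$ meets $K$ in a point $\vt_n$, and convexity
gives
\begin{align*}
\psi_n(\vt_n) \leq \max\{ \psi_n(\vt_0), \psi_n(\est) \}
\leq \psi_n(\vt_0) + \varepsilon_n .
\end{align*}
If this happened for infinitely many $n$, then \eqref{eq:claim} would give
$\vt_n \to \vt_0$ along these indices, although $|\vt_n - \vt_0| = r$. So,
almost surely, $|\est - \vt_0| < r$ for all large $n$. Letting $r \searrow 0$
through the rationals completes the proof.
\end{proof}

\end{document}
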